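# Which linearly coupled systems of monotone inclusions can be solved by deterministic resolvent methods, and how fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many maximal monotone operators whose arguments and values are tied by fixed homogeneous linear equations with real coefficients. We characterize the couplings for which some deterministic method, using resolvents with arbitrary adaptive step sizes, converges strongly to a solution of every solvable instance. We do so both with and without common fixed point constraints given by generalized demimetric mappings with known constants and the usual demiclosedness property. For every other coupling, no deterministic method converges even weakly to a solution on all solvable instances in $\ell^2$. Without fixed point constraints, we also study the best dimension-free worst-case residual after $N$ rounds. It either decays at least geometrically or has exact order $N^{-\rho}$, where $\rho\in[0,2]$ is rational and is determined by explicit finite-dimensional convex programs.

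*2020 Mathematics Subject Classification.* 47H05, 47H10, 47J25, 90C60.

*Key words and phrases.* Monotone inclusion, generalized demimetric mapping, Tseng's splitting, strong convergence, oracle complexity.

## 1. Introduction

Many problems of optimization and equilibrium theory consist of several monotone inclusions joined by linear equations. Convergence theorems are usually proved for one way of joining them at a time. We ask which couplings admit a convergent method at all, and what the best rate is for each.

The basic example is $0\in Ax+Bx$ in a real Hilbert space $H$, with $B$ maximal monotone and $A$ monotone and Lipschitz continuous. Tseng's method [24] converges weakly to a solution, and Gibali and Thong [9] obtained strong convergence by adding a viscosity step. Fixed point constraints can be expressed through the following class of Kawasaki and Takahashi [11].

**Definition 1.1.** Let $\zeta\ne0$. A mapping $S$ with a fixed point is *$\zeta$-generalized demimetric* if $\zeta\langle z-z^*,z-Sz\rangle\ge\|z-Sz\|^2$ for all $z$ and all $z^*\in\operatorname{Fix}S$.

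Eslamian and Kamandi [8] gave a strongly convergent method for finding a common solution of several inclusions $0\in A_ix+B_ix$ that is also fixed by several such mappings. Primal-dual and projective methods [2, 7, 10] handle other couplings, including ones with bounded operators as coefficients, by exploiting a skew structure.

Limits are known for particular couplings. Ryu [21] and Malitsky and Tam [15] bound the memory of frugal splittings of a sum. Park and Ryu [19] determine the complexity of one inclusion with a fixed step size. Woodworth and Srebro [25] prove lower bounds for sums of convex functions with arbitrary proximal steps. Control-theoretic synthesis [13, 16] treats linear rates within classes of linear algorithms. Varying the step size can improve the order of convergence [6], so we place no restriction on it.

Fix positive integers $d_1,\dots,d_m$ with sum $d$. A *coupling* is a linear subspace $\mathcal L\subset\mathbb R^d\times\mathbb R^d$. The same linear equations define $\mathcal L_H\subset H^d\times H^d$. We write its points as $z=(x,u)$, with blocks $z_i=(x_i,u_i)\in H^{d_i}\times H^{d_i}$. Given maximal monotone operators $B_i$ on $H^{d_i}$, we study the problem
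$$\text{find } z\in\mathcal L_H\text{ such that } u_i\in B_ix_i\quad(i=1,\dots,m),\tag{1}$$
and its constrained version
$$\text{find a solution of (1) in }\operatorname{Fix}S_1\cap\dots\cap\operatorname{Fix}S_M.\tag{2}$$
Here $S_l:\mathcal L_H\to\mathcal L_H$ is $\zeta_l$-generalized demimetric and $I-S_l$ is demiclosed at zero. The problem of [8] is the case $x_1=\dots=x_m$, $u=0$.

A *method* knows $\mathcal L$ and works in rounds. In each round it chooses $t_i>0$ and $v_i$, receives $(I+t_iB_i)^{-1}v_i$ for every $i$, and outputs a point of $\mathcal L_H$. Its choices are arbitrary deterministic functions of the answers so far. For (2) it also knows the $\zeta_l$ and may evaluate the $S_l$. It *solves* an instance strongly or weakly if its outputs converge in that sense to a solution.

For pairs $z=(x,u)$ and $w=(x',u')$, put
$$[z]=\langle x,u\rangle,\qquad \{z,w\}=\langle x,u'\rangle-\langle u,x'\rangle,\qquad s_\tau(z)=[z]+\tau\|x\|\|u\|.$$
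For $0\le\tau\le1$, let
$$K_\tau=\{z\in\mathcal L_{\mathbb R^{2d}}:\ \|z\|\le1,\ s_\tau(z_i)\ge0\text{ for all }i\}.$$
Let $\sigma_i(\tau)$, $X_i(\tau)$ and $U_i(\tau)$ be the maxima over $K_\tau$ of $s_\tau(z_i)$, $\|x_i\|$ and $\|u_i\|$. These are convex programs in the Gram matrix of $z$. A star denotes the same objects for the *adjoint coupling*
$$\mathcal L^*=\{w:\{z,w\}=0\text{ for all }z\in\mathcal L\}.$$
Define
$$\mathcal P=\{i:\sigma_i(0)>0\},\qquad \mathcal P^*=\{i:\sigma_i^*(0)>0\},\qquad \mathcal S^*=\{i:w_i\ne0\text{ for some }w\in K_0^*\}.$$

**Theorem 1.2.**

(a) There is a method that strongly solves every solvable instance of (1), in every Hilbert space, if and only if $\mathcal P\cap\mathcal S^*=\emptyset$.

(b) There is such a method for (2) if and only if $\mathcal P=\emptyset$.

If the respective condition fails, no method weakly solves all solvable instances in $\ell^2$.

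Next, let $B=B_1\times\dots\times B_m$, and define the residual $r(z)=\operatorname{dist}(z,\operatorname{gra}B)$. Let $E_N$ be the infimum over methods of the worst residual after $N$ rounds, among instances of (1) in $\ell^2$ having a solution of norm at most one. Put
$$\omega(\tau)=\max_i\max\Big\{\sqrt{\sigma_i\sigma_i^*},\ \tau X_iU_i^*,\ \tau U_iX_i^*\Big\},$$
with all quantities evaluated at $\tau$.

**Theorem 1.3.** If $\omega(\tau)=0$ for some $\tau>0$, then $E_N\le Ce^{-cN}$. Otherwise there is a rational $\rho\in[0,2]$ such that
$$E_N\asymp\omega(1/N)\asymp N^{-\rho}.$$
The case $\rho=0$ occurs exactly when $\mathcal P\cap\mathcal P^*\ne\emptyset$. The constants are positive and depend only on $\mathcal L$, and the upper bounds hold in every Hilbert space.

The two theorems draw different boundaries. For $0\in B_1B_2x$ the residual can be made $O(1/N)$, yet no method always converges weakly to a solution. Conversely, strongly solvable couplings can have arbitrarily small positive exponents.

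Several ingredients have earlier sources. The weighted step in Section 3 adapts projective splitting with forward steps [10], and its limit argument is of the type in [3]. Section 4 borrows the paired matrix inequalities, duplicated operator and inertia count of gain-scheduled control [18, 22]. Its backward pass resembles recursive regularization [1], and its lower bound uses Nemirovsky's resisting oracle [17].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto $C$. Demiclosedness of $I-S$ at zero means that $z^n\rightharpoonup z$ and $z^n-Sz^n\to0$ imply $Sz=z$. The symmetric bilinear form associated with $[\,\cdot\,]$ is $[\,\cdot\,,\cdot\,]$. Quadratic inequalities on a subspace such as $\mathcal L$ extend to $\mathcal L_H$ by summing over an orthonormal basis.

In Minty's coordinates $p=x+u$, $q=x-u$, we have
$$2\|z\|^2=\|p\|^2+\|q\|^2,\quad 4[z]=\|p\|^2-\|q\|^2,\quad 2\{z,w\}=\langle q,p'\rangle-\langle p,q'\rangle.\tag{3}$$
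Maximal monotone graphs are exactly the sets $q=Tp$ with $T$ nonexpansive and everywhere defined, and $T=2(I+B)^{-1}-I$; see [4]. By the triangle inequality, the point $g\in\operatorname{gra}B$ with the same $p$ as $z$ satisfies
$$\|z-g\|\le\sqrt2\,r(z).\tag{4}$$

Call a point of $\mathcal L_H$ or $\mathcal L_H^*$ *admissible* if $[z_i]\ge0$ for all $i$. Its coordinates span at most $2d$ dimensions, so after scaling and an isometry it lies in $K_0$ or $K_0^*$. Points of $\mathcal L_H$ and $\mathcal L_{H'}$ have an orthogonal sum in $\mathcal L_{H\oplus H'}$.

Using such sums, fix an admissible $\bar z$ for $\mathcal L$ with two properties: $[\bar z_i]>0$ for all $i\in\mathcal P$, and every $x_i$ or $u_i$ that is nonzero somewhere on $K_0$ is nonzero in $\bar z$. For $z\in\mathcal L_H$,
$$[z_i]\ge0\text{ for all }i\notin\mathcal P\quad\Longrightarrow\quad z\oplus C\bar z\text{ is admissible for large }C.\tag{5}$$

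**Lemma 2.1.** The following facts are known.

(a) [23] A generalized demimetric mapping has a closed convex fixed point set.

(b) [26] If $a_n\ge0$, $a_{n+1}\le(1-\beta_n)a_n+\beta_n\delta_n$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup\delta_n\le0$, then $a_n\to0$.

(c) [14] If $F$ is nonexpansive and $Fp^*=p^*$, the Halpern iterates $p^{n+1}=(p^0+(n+1)Fp^n)/(n+2)$ satisfy $\|p^n-Fp^n\|\le2\|p^0-p^*\|/(n+1)$.

(d) [5] Sets defined by polynomial inequalities and quantifiers over the reals are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A positive semialgebraic function is asymptotic to $c\tau^\rho$ as $\tau\downarrow0$, with $c>0$ and $\rho\in\mathbb Q$.

**Lemma 2.2.** Let $0\le\tau\le1$, $a_i>0$ and $b_i,c_i\ge0$ satisfy $\sum_i(a_i\sigma_i+b_iX_i^2+c_iU_i^2)<1$. Then there are $\lambda_i\ge a_i$, $\alpha_i\ge b_i$ and $\beta_i\ge c_i$, with $4\alpha_i\beta_i\ge\tau^2\lambda_i^2$, such that
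$$\sum_i\big(\lambda_i[z_i]+\alpha_i\|x_i\|^2+\beta_i\|u_i\|^2\big)<\|z\|^2\qquad(0\ne z\in\mathcal L).$$

*Proof.* The left side is linear in the Gram matrix of $z$. The Gram matrices of the unit ball of $\mathcal L_{\mathbb R^{2d}}$ form a compact convex set: the positive semidefinite matrices with range in $\mathcal L$ and trace at most one. Let the parameters range over the convex set
$$\lambda_i\ge a_i,\quad\alpha_i\ge b_i,\quad\beta_i\ge c_i,\quad4(\alpha_i-b_i)(\beta_i-c_i)\ge\tau^2\lambda_i^2.$$
The infimum over these parameters is $-\infty$ if $z\notin K_\tau$. Otherwise it is $\sum_i(a_is_\tau(z_i)+b_i\|x_i\|^2+c_i\|u_i\|^2)$. Its supremum over $z$ is therefore below one. By the minimax theorem, one choice of parameters gives a maximum below one on the whole unit ball. ∎

**Lemma 2.3.** No deterministic procedure that makes finitely many function evaluations before each output can converge weakly to a zero of every $1$-Lipschitz function $h:\ell^2\to[0,\infty)$ that has a zero.

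*Proof.* Index an orthonormal basis $(e_s)$ by the finite sequences of natural numbers. For $\alpha\in\mathbb N^{\mathbb N}$, put $y_\alpha=\sum_{k\ge0}2^{-k}e_{\alpha|k}$. The set $Y$ of these points is closed, since $\alpha|k\ne\beta|k$ implies $\|y_\alpha-y_\beta\|\ge2^{-k}$.

A tree $\mathcal T$ is a set of finite sequences closed under taking initial segments. We give the set of trees the product topology. The function
$$h_{\mathcal T}(y)=\max\Big\{\operatorname{dist}(y,Y),\ \sup_{s\notin\mathcal T}|\langle y,e_s\rangle|\Big\}$$
is $1$-Lipschitz. Its zeros are the $y_\alpha$ for which $\alpha$ is an infinite branch of $\mathcal T$.

Suppose a procedure exists, and extend it arbitrarily where it is undefined. For fixed $y$, the map $\mathcal T\mapsto h_{\mathcal T}(y)$ is Borel and takes countably many values. By induction, the same holds for every query and every output $y^n(\mathcal T)$. Put
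$$\mathcal T'=\{s:\liminf_n\langle y^n(\mathcal T),e_s\rangle>0\}.$$
Consider the condition that $\mathcal T'$ is a nonempty subset of $\mathcal T$ in which every element has an immediate successor. This condition is Borel, and it implies that $\mathcal T$ has an infinite branch. Conversely, if $\mathcal T$ has an infinite branch, the outputs converge weakly to $y_\alpha$ for some branch $\alpha$, so the condition holds. But the set of trees with an infinite branch is not Borel [12, Theorem 27.1]. ∎

## 3. Algorithm and convergence analysis

We first solve (2) by a viscosity method of Tseng type. The operators receive weights that may diverge at different speeds.

**Theorem 3.1.** Assume that $\mathcal P=\emptyset$ and that the solution set $\Omega$ of (2) is nonempty. Write $B_i=A_i+C_i$, where $C_i$ is maximal monotone and $A_i$ is monotone and $L_i$-Lipschitz; $A_i=0$ is allowed. Let $t_i>0$ satisfy $t_iL_i<1$, and let $f$ be a contraction of $\mathcal L_H$ with constant $b<1$. For positive weights $\lambda_i^n$, put
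$$\kappa=\min_i\frac{1/t_i-L_i}{1+(1/t_i+L_i)^2},\qquad \beta_n=\frac{\kappa}{\max_i\lambda_i^n},\qquad\xi_n=\frac{2\beta_n}{1-b}.$$
The weights can be chosen so that:

(i) $2\sum_i\lambda_i^n[z_i]\le\|z\|^2$ for all $z\in\mathcal L$;

(ii) $\min_i\lambda_i^n\to\infty$;

(iii) $\xi_n\le1/2$ and $\sum\beta_n=\infty$.

For such weights and any $z^0\in\mathcal L_H$, define $z^n=(x^n,u^n)$ by
$$\begin{cases}
y_i^n=(I+t_iC_i)^{-1}(x_i^n+t_iu_i^n-t_iA_ix_i^n),\\
v_i^n=u_i^n+(x_i^n-y_i^n)/t_i+A_iy_i^n-A_ix_i^n,\\
r_i^n=(v_i^n-u_i^n,\ y_i^n-x_i^n),\\
\tilde z^n=z^n-\beta_nP_{\mathcal L_H}\big((\lambda_i^nr_i^n)_i\big),\\
\hat z^n=\tilde z^n-\frac1M\sum_l(\tilde z^n-S_l\tilde z^n)/\zeta_l,\\
z^{n+1}=\xi_nf(\hat z^n)+(1-\xi_n)\hat z^n.
\end{cases}$$
Then $\Omega$ is closed and convex, and $z^n$ converges strongly to the point $z^*=P_\Omega f(z^*)$.

*Proof.* Lemma 2.2 with $\tau=0$ gives weights satisfying (i) with arbitrarily large minimum. Starting with large weights and repeating each weight vector often enough gives (ii) and (iii).

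If $z,z'$ solve (1), then $z-z'$ is admissible, so $[z_i-z_i']=0$ for every $i$. For $g\in\operatorname{gra}B_i$, the function $[\,\cdot-g]$ is thus affine on the segment from $z_i$ to $z_i'$, and it is nonnegative at both ends. By maximality the segment lies in $\operatorname{gra}B_i$. Together with Lemma 2.1(a), this shows that $\Omega$ is closed and convex. Hence $z^*$ exists by the contraction principle.

The point $g_i^n=(y_i^n,v_i^n)$ lies in $\operatorname{gra}B_i$, and
$$[g_i^n-z_i^n]\le-(1/t_i-L_i)\|y_i^n-x_i^n\|^2\le-\kappa\|r_i^n\|^2.$$
Expanding $[g_i^n-z_i^*]\ge0$ gives
$$\langle r_i^n,z_i^n-z_i^*\rangle\ge\kappa\|r_i^n\|^2-[z_i^n-z_i^*].$$
By (i) and $\beta_n\lambda_i^n\le\kappa$, it follows that
$$\|\tilde z^n-z^*\|^2\le(1+\beta_n)\|z^n-z^*\|^2-\kappa\beta_n\sum_i\lambda_i^n\|r_i^n\|^2.$$
The vectors $e_l^n=(\tilde z^n-S_l\tilde z^n)/\zeta_l$ satisfy $\langle\tilde z^n-z^*,e_l^n\rangle\ge\|e_l^n\|^2$. Convexity of the squared norm now yields
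$$\|\hat z^n-z^*\|^2\le(1+\beta_n)\|z^n-z^*\|^2-\beta_nD_n,$$
where
$$D_n=\kappa\sum_i\lambda_i^n\|r_i^n\|^2+\frac1{M\beta_n}\sum_l\|e_l^n\|^2.$$

The map $\xi_nf+(1-\xi_n)I$ is $(1-2\beta_n)$-Lipschitz. Thus
$$\|z^{n+1}-z^*\|\le(1-\beta_n)\|z^n-z^*\|+\xi_n\|f(z^*)-z^*\|,$$
so $(z^n)$ is bounded. Using $\|a+c\|^2\le\|a\|^2+2\langle c,a+c\rangle$, we also get
$$\|z^{n+1}-z^*\|^2\le(1-\beta_n)\|z^n-z^*\|^2+\beta_n\delta_n,$$
$$\delta_n=\frac4{1-b}\langle f(z^*)-z^*,z^{n+1}-z^*\rangle-\frac{D_n}2.$$
By Lemma 2.1(b), it suffices to show that $\limsup\delta_n\le0$.

Suppose that $\delta_n\ge c>0$ along a subsequence. Then $D_n$ is bounded there, so $r^n\to0$ and $e_l^n\to0$. Consequently $g^n$, $\tilde z^n$ and $z^{n+1}$ all differ from $z^n$ by vectors tending to zero. Pass to a further subsequence on which $z^n\rightharpoonup z$ and the limits
$$c_i=\lim[z_i^n-z_i]=\lim[g_i^n-z_i]$$
exist. By demiclosedness, $z$ is fixed by every $S_l$.

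Monotonicity gives $2c_i=\lim_n\lim_k[g_i^n-g_i^k]\ge0$. Condition (i) gives $2\sum_i\lambda_i^kc_i\le\sup_n\|z^n-z\|^2$ for every $k$. So (ii) forces every $c_i$ to vanish. For $g\in\operatorname{gra}B_i$ we obtain
$$[z_i-g]=\lim[g_i^n-g]\ge0,$$
and hence $z\in\Omega$ by maximality. Then $\langle f(z^*)-z^*,z-z^*\rangle\le0$, which contradicts $\delta_n\ge c$. ∎

**Remark 1.** For the coupling of [8], condition (i) holds for all weights. Theorem 3.1 then solves the problem of [8], although with known Lipschitz constants and without inertia.

**Theorem 3.2.** If $\mathcal P\cap\mathcal S^*=\emptyset$, some method strongly solves every solvable instance of (1).

*Proof.* Let $F$ be the complement of $\mathcal P$, and let $\mathcal L_1$ be the projection of $\mathcal L$ onto the blocks in $F$. By (5), every admissible point of $\mathcal L_1$ has all its pairings $[z_i]$ equal to zero. Apply Theorem 3.1 to $\mathcal L_1$, with $A_i=0$, $M=1$ and $S_1=I$, and lift the iterates by a linear right inverse of the projection. This gives a strongly convergent sequence $z^n\in\mathcal L_H$ whose limit satisfies the inclusions indexed by $F$.

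We correct the remaining blocks using
$$\mathcal L_0=\{z_{\mathcal P}:z\in\mathcal L,\ z_F=0\}.$$
Its adjoint is the projection of $\mathcal L^*$ onto the blocks in $\mathcal P$. We claim that this adjoint has no nonzero admissible point.

The subspace $\mathcal L_1$ meets the diagonal $\Delta=\{x=u\}$ only at zero. Since $\Delta^*=\Delta$, the sum $\mathcal L_1^*+\Delta$ is the whole space. Moreover $\mathcal L_1^*$, padded with zeros, lies in $\mathcal L^*$. So any $w\in\mathcal L^*_H$ can be altered on $F$ alone, within $\mathcal L_H^*$, to satisfy $x'_F=u'_F$. If $w_{\mathcal P}$ is admissible, the altered $w$ is admissible. Then $w_{\mathcal P}=0$ by hypothesis, which proves the claim.

Lemma 2.2, applied to $\mathcal L_0^*$ with $\tau=0$ and $a_i=b_i=c_i=1$, now gives $\nu_i>0$ such that $\sum\nu_i[w_i]$ is negative definite on $\mathcal L_0^*$. The form $\sum\nu_i^{-1}[z_i]$ is therefore positive definite on
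$$\{(\nu_ix_i',-\nu_iu_i')_i:\ w\in\mathcal L_0^*\}.$$
The orthogonal complement of this subspace for that form is $\mathcal L_0$. Hence $\mathcal L_0$ contains a negative definite subspace of half the ambient dimension. By (3), that subspace is a graph $p=Wq$, where $W$ is a strict contraction for the norm with weights $\nu_i^{-1}$.

Let $(a^n,b^n)$ be the Minty coordinates of $z^n_{\mathcal P}$, and let $T=(T_i)_{i\in\mathcal P}$. The recursion
$$p^{n+1}=a^n+W(Tp^n-b^n)$$
is a contraction iteration with errors tending to zero, so it converges strongly. Replace $z^n_{\mathcal P}$ by the point with Minty coordinates $(p^{n+1},Tp^n)$. The resulting points lie in $\mathcal L_H$ and converge strongly to a solution. ∎

**Theorem 3.3.** If $\mathcal P\cap\mathcal S^*\ne\emptyset$, no method weakly solves all solvable instances of (1) in $\ell^2$. If $\mathcal P\ne\emptyset$, the same holds for (2), even with a single known orthogonal projection as the constraint.

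*Proof.* Let $j\in\mathcal P\cap\mathcal S^*$. Choose $z\in K_0$ with $[z_j]>0$ and $w\in K_0^*$ with $w_j\ne0$. Their Minty coordinates $(a,b)$ and $(a',b')$ satisfy
$$\|b_i\|\le\|a_i\|,\qquad\|b_i'\|\le\|a_i'\|,\qquad c^2:=\|a_j\|^2-\|b_j\|^2>0.$$
Rescale $w$ so that $\|a_j'\|=1$.

Take $H=(\mathbb R^{2d}\otimes\ell^2)\oplus\mathbb R^{2d}$, and write points of $H^{d_i}$ as $(P,P')$. Set
$$y_i(P)=\frac{(a_i^{\mathsf T}\otimes I)P}{\|a_i\|^2}\in\ell^2,\qquad\psi_i(P')=\frac{\langle P',b_i'\rangle}{\|a_i'\|^2},$$
with value zero if the denominator vanishes. For $h$ as in Lemma 2.3, define
$$T_i(P,P')=\big(b_i\otimes y_i(P),\ \psi_i(P')a_i'\big)\qquad(i\ne j),$$
$$T_j(P,P')=\Big(b_j\otimes y_j(P),\ \sqrt{\psi_j(P')^2+c^2h(y_j(P))^2}\;a_j'\Big).$$
These maps are nonexpansive. For $T_j$, a squared increment is at most
$$(\|b_j\|^2+c^2)\|\Delta y_j\|^2+|\Delta\psi_j|^2\le\|\Delta P\|^2+\|\Delta P'\|^2.$$
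So they define maximal monotone operators $B_i$.

If $h(y)=0$, then $(z\otimes y,0)$ solves (1). Conversely, let a solution have Minty coordinates $(P_i,P_i')$ and $(Q_i,Q_i')$. By (3) and the definition of $\mathcal L^*$,
$$\sum_i\langle Q_i',a_i'\rangle=\sum_i\langle P_i',b_i'\rangle.$$
The terms with $i\ne j$ cancel, and the remaining equation forces $h(y_j(P_j))=0$.

Evaluating a resolvent with step $t$ amounts to solving $p=v+\frac{t-1}{t+1}T_ip$ for a known $v$. The component $P$ does not depend on $h$, and one value of $h$ then determines $P'$. Since $y_j$ is weakly continuous, a method that weakly solves these instances would contradict Lemma 2.3.

If only $j\in\mathcal P$ is assumed, use the same formulas with $b'=0$ and arbitrary unit vectors $a_i'$. Let $S_1$ be the orthogonal projection of $\mathcal L_H$ onto its subspace $Q_j'=0$. It is $1$-generalized demimetric, and $I-S_1$ is demiclosed. Zeros of $h$ still give solutions, and the constraint forces $h(y_j(P_j))=0$. ∎

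Theorems 3.1–3.3 prove Theorem 1.2.

## 4. Optimal rates of convergence

### 4.1. An optimal method

Fix $\tau\in(0,1]$ and put $\delta=\tau/4$. For positive vectors $\gamma,t\in\mathbb R^m$ and $g=(x,u)$, define
$$|g|^2=\sum_i\gamma_i\big(\|x_i\|^2/t_i+t_i\|u_i\|^2\big),\qquad Q(g)=\sum_i\gamma_i[g_i]+\delta|g|^2.$$
A second pair $\hat\gamma,\hat t$ defines $\hat Q$. For a doubled point $\mathbf g=(g,\hat g)$, the expressions $|\mathbf g|^2$ and $Q(\mathbf g)$ denote the corresponding sums, with the hatted parameters used on $\hat g$.

Since $|\sum_i\gamma_i[g_i,h_i]|\le|g||h|/2$, both single and doubled points satisfy
$$Q(h)\ge\frac\delta2|h|^2-\frac{|g-h|^2}{\delta}\quad\text{if every block of }g\text{ has nonnegative pairing}.\tag{6}$$

**Lemma 4.1.** Let $\eta>0$ and $\eta\ge18m\,\omega(\tau)$. There are parameters $\gamma,t,\hat\gamma,\hat t$, a $d$-dimensional subspace $\mathcal W\subset\mathbb R^{2d}$ and a $2d$-dimensional subspace $\mathcal M\subset\mathbb R^{4d}$ such that
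$$\eta^{-2}\operatorname{dist}(h,\mathcal L)^2+Q(h)\le0\qquad(h\in\mathcal W),\tag{7}$$
$$\eta^{-2}\operatorname{dist}(h,\mathcal L)^2+Q\big(\mathbf h-(z,z)\big)\le\|z\|^2\qquad(\mathbf h=(h,\hat h)\in\mathcal M,\ z\in\mathcal L).\tag{8}$$

*Proof.* Put $\varepsilon=\eta/3$, so that $\varepsilon^2\ge32m^2\omega(\tau)^2$. We can therefore choose positive numbers with
$$a_ia_i^*=2/\varepsilon^2,\qquad b_ic_i^*=c_ib_i^*=2\tau^2/\varepsilon^2,$$
such that $a_i\sigma_i$, $b_iX_i^2$, $c_iU_i^2$ and their starred versions are all at most $1/(4m)$. Apply Lemma 2.2 to $\mathcal L$ and to $\mathcal L^*$. Set
$$\gamma_i=\frac1{\varepsilon^2\lambda_i^*}\le\frac{\lambda_i}2,\qquad\hat\gamma_i=\lambda_i-\gamma_i,\qquad\hat t_i=\sqrt{\beta_i/\alpha_i},$$
and choose
$$t_i\in\Big[\frac{2\delta\gamma_i}{\alpha_i},\frac{\beta_i}{2\delta\gamma_i}\Big]\cap\Big[\frac{\delta\lambda_i^*}{\alpha_i^*},\frac{\beta_i^*}{\delta\lambda_i^*}\Big].$$
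Each interval is nonempty by Lemma 2.2. They intersect because $\alpha_i\beta_i^*$ and $\alpha_i^*\beta_i$ are at least $2\delta^2/\varepsilon^2$. Comparing coefficients gives, for nonzero $z\in\mathcal L$ and $w\in\mathcal L^*$,
$$Q(z)+\hat Q(z)<\|z\|^2,\qquad \sum_i\frac{[w_i]+\delta(\|x_i'\|^2/t_i+t_i\|u_i'\|^2)}{\gamma_i}<\varepsilon^2\|w\|^2.\tag{9}$$

We derive the subspaces from (9) alone. The matrix $D$ of $Q$ has signature $(d,d)$, and $\mathcal L^\perp=\{(u',-x'):w\in\mathcal L^*\}$. Inverting $2\times2$ blocks shows that the form of $D^{-1}$ at $(u',-x')$ equals $-(1/4-\delta^2)^{-1}$ times the second sum in (9).

Let $C$ have orthonormal rows spanning $\mathcal L^\perp$. As $(1/4-\delta^2)^{-1}<9$, the matrix $\eta^2I+CD^{-1}C^{\mathsf T}$ is positive definite. Comparing the two Schur complements of
$$\begin{pmatrix}D&C^{\mathsf T}\\C&-\eta^2I\end{pmatrix}$$
shows that $D+\eta^{-2}C^{\mathsf T}C$ has $d$ negative eigenvalues. This gives $\mathcal W$.

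On $\mathbb R^{4d}\times\mathcal L$, consider the left side of (8) minus its right side. In the variables $h-z$, $\hat h-z$ and $z$, this form is a direct sum with $2d+\dim\mathcal L$ negative squares. By (9), it is negative definite on $\{0\}\times\mathcal L$. Extend that subspace to a maximal negative definite one. The extension has the form $\mathcal M\times\mathcal L$ with $\dim\mathcal M=2d$. ∎

**Lemma 4.2.** Suppose $1/\delta$ is an integer. Let $\Gamma=\operatorname{gra}B$ with $\mathcal A$ a translate of $\mathcal W_H$, or let $\Gamma=(\operatorname{gra}B)^2$ with $\mathcal A=\mathcal M_H$. Then $\Gamma\cap\mathcal A$ is a single point $g^\circ$. From any $g^0$ and any integer $\ell\ge1$, at most $2(\ell+3)/\delta$ rounds produce $g\in\Gamma$ and $h\in\mathcal A$ with
$$|g-h|\le2^{-\ell}\delta\,|g^0-g^\circ|.$$

*Proof.* Rescale $(x_i,u_i)$ to $(\sqrt{\gamma_i/t_i}\,x_i,\sqrt{\gamma_it_i}\,u_i)$, and likewise the hatted blocks. In the new Minty coordinates, $\Gamma$ is $q=Tp$, and evaluating $T$ costs at most two rounds.

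By (7), or by (8) with $z=0$, differences of points of $\mathcal A$ satisfy $(1+2\delta)\|p\|^2\le(1-2\delta)\|q\|^2$. Counting dimensions, $\mathcal A$ is a graph $p=Sq$ with $S$ affine and $(1-\delta)$-Lipschitz. So $F=S\circ T$ has a unique fixed point.

Make $\ell/\delta$ Picard steps from the $p$-coordinate of $g^0$, followed by $2/\delta$ Halpern steps. At the final $p$, take $g=(p,Tp)$ and $h=(Fp,Tp)$. Lemma 2.1(c) and (3) give the estimate. ∎

**Theorem 4.3.** Suppose (1) has a solution $z^*$ with $\|z^*\|\le R$.

(a) If $\omega>0$ on $(0,1]$, then for each integer $n\ge0$, a method with $O(2^n)$ rounds attains $r(z)\le126m\,\omega(2^{-n})R$.

(b) If $\omega(\tau)=0$ for some $\tau>0$, then for small $\eta>0$, a method with $O(\log(1/\eta))$ rounds attains $r(z)\le3\eta R$.

Neither method needs to know $R$.

*Proof.* (a) Take $\eta=18m\,\omega(\tau)$, and select parameters satisfying (9) semialgebraically in $\tau$. A subscript $k$ will refer to $\tau=2^{-k}$. By Lemma 2.1(d), there is $\Lambda\ge1$ with the following properties:

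- consecutive norms in the list $\|\cdot\|,|\cdot|_0,|\cdot|_1,\dots$ differ by a factor of at most $\Lambda$;
- $\eta_{k-1}\le\Lambda\eta_k$ and $\eta_0\ge1/\Lambda$.

Fix $\ell$ with $2^\ell\ge4\Lambda^2$.

*Forward pass.* Put $\mathbf h_{-1}=0$. For $k=0,\dots,n$, apply Lemma 4.2 to $\mathcal M_k$, starting from $\mathbf h_{k-1}$, to obtain $\mathbf g_k$ and $\mathbf h_k$.

Write $\mathbf z=(z^*,z^*)$. We show by induction that $\sqrt{\delta_k}\,|\mathbf h_{k-1}-\mathbf z|_k\le2\Lambda R$, which holds for $k=0$. Monotonicity and (8) give $\sqrt{\delta_k}\,|\mathbf g^\circ-\mathbf z|_k\le R$. Hence
$$|\mathbf g_k-\mathbf h_k|_k\le2^{-\ell}(2\Lambda+1)\sqrt{\delta_k}\,R\le\sqrt{\delta_k}\,R.\tag{10}$$
Then (6) and (8) give
$$\eta_k^{-2}\operatorname{dist}(h_k,\mathcal L_H)^2+\frac{\delta_k}2|\mathbf h_k-\mathbf z|_k^2\le2R^2,\tag{11}$$
which closes the induction.

*Backward pass.* Start with the unhatted parts $(g,h)=(g_n,h_n)$. For $k=n,\dots,0$, apply Lemma 4.2 to $h+(\mathcal W_k)_H$, starting from $h$, and replace $(g,h)$ by the result $(g',h')$.

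At the start of stage $k$, put $e=|g-h|_k$ and $D_k=\eta_ke/\sqrt{\delta_k}$. By (10), $D_n\le\eta_nR$. Applying (6) to $g^\circ-g$ and $g^\circ-h$, and using (7), gives $|g^\circ-h|_k\le\sqrt2\,e/\delta_k$. Thus
$$|g'-h'|_k\le2^{-\ell}\sqrt2\,e,\qquad D_{k-1}\le D_k/4\quad(k\ge1).$$
Applying the same two inequalities to $g'-g$ and $h'-h$ gives
$$\operatorname{dist}(h'-h,\mathcal L_H)\le2D_k.$$
After stage zero, $\|g-h\|\le D_0$ by the choice of $\Lambda$ and $\ell$. Together with (11), this yields
$$\operatorname{dist}(g,\mathcal L_H)\le\sqrt2\,\eta_nR+2\sum_kD_k+D_0\le7\eta_nR.$$
Output $P_{\mathcal L_H}g$. The number of rounds is at most $32(\ell+3)2^n$.

(b) Since $\omega$ is nondecreasing, we may fix $\tau=2^{-k}$ with $\omega(\tau)=0$. Select the parameters semialgebraically in $\eta$. For small $\eta$, the norms $|\cdot|$ and $\|\cdot\|$ then differ by at most a fixed power of $1/\eta$.

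Apply Lemma 4.2 once to $\mathcal M$, starting from zero. As $|\mathbf g^\circ|\le|\mathbf z|+R/\sqrt\delta$, some $\ell=O(\log(1/\eta))$ ensures both $|\mathbf g-\mathbf h|\le\sqrt\delta R$ and $\|g-h\|\le\eta R$. Inequality (11) holds again, so $\operatorname{dist}(g,\mathcal L_H)\le3\eta R$. ∎

### 4.2. A lower bound for arbitrary step sizes

The hard operators are obtained from finite-dimensional ones by conjugating with orthogonal maps built from shifts. Their resolvents move information by at most two coordinates, whatever the step size.

**Theorem 4.4.** There is an absolute constant $c>0$ such that $E_N\ge c\,\omega(1/(2N))$ for all $N\ge2$.

*Proof.* Put $\theta=e^{-1/N}$ and $\tau=\frac12\tanh(2/N)$, so that $1/(2N)\le\tau\le1/N$. Fix $j$, $z\in K_\tau$ and $w\in K_\tau^*$. Let $s=s_\tau(z_j)$ and $s'=s_\tau(w_j)$, and let $\Delta$ be the Frobenius norm of $u_j'x_j^{\mathsf T}-x_j'u_j^{\mathsf T}$. We shall prove that
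$$E_N\ge c'\big(\Delta/N+\sqrt{ss'}\big)\tag{12}$$
for an absolute $c'>0$. This suffices, because considering the signs of $[z_j]$ and $[w_j]$ gives
$$\begin{aligned}\Delta^2&=\|x_j\|^2\|u_j'\|^2+\|u_j\|^2\|x_j'\|^2-2[z_j][w_j]\\&\ge\tfrac34\big(\|x_j\|^2\|u_j'\|^2+\|u_j\|^2\|x_j'\|^2\big)-2ss'.\end{aligned}$$

*Step 1: finite-dimensional data.* Place $z$ in the first and $w$ in the second summand of $E=\mathbb R^{2d}\oplus\mathbb R^{2d}\oplus\mathbb R^{4d}$. Linear maps will act on pairs componentwise.

Choose symmetric orthogonal matrices $R_i,R_i'$ with $\langle R_ix_i,u_i\rangle=\|x_i\|\|u_i\|$ and $\langle R_i'x_i',u_i'\rangle=\|x_i'\|\|u_i'\|$. Put $F_i=0$ for $i\ne j$. Choose $F_j$ of norm at most one with $\langle F_jx_j,u_j'\rangle-\langle F_ju_j,x_j'\rangle=-\Delta$. Set
$$G_i=\frac12\begin{pmatrix}R_i&F_i^{\mathsf T}\\F_i&-R_i'\end{pmatrix},\qquad A_i=\begin{pmatrix}G_i&\sqrt{I-G_i^2}\\\sqrt{I-G_i^2}&-G_i\end{pmatrix}.$$
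Since $\|G_i\|\le1$, the matrix $A_i$ is a symmetric involution of $E^{d_i}$. Write $A_i=P_i^+-P_i^-$ with complementary orthogonal projections, and let $M_i=e^{A_i/N}$. Then
$$[M_iz_i]=\cosh(2/N)s_\tau(z_i),\qquad[M_i^{-1}w_i]=\cosh(2/N)s_\tau(w_i),$$
$$\sum_i\{A_iz_i,w_i\}=-\Delta/2.$$

The pairs $M_iz_i$ and $M_i^{-1}w_i$ have nonnegative pairings and span mutually orthogonal subspaces. Let their Minty coordinates be $(p,q)$ and $(p',q')$. A direct sum of two maps of rank at most one gives a linear nonexpansive $T_i$ with $T_ip=q$ and $T_i^{\mathsf T}p'=q'$. Its maximal monotone graph $\mathcal C_i$ satisfies
$$M_iz_i\in\mathcal C_i,\qquad\{g,M_i^{-1}w_i\}=0\quad(g\in\mathcal C_i).\tag{13}$$

*Step 2: the operators.* Work in $E\otimes\ell^2(\mathbb Z)$, with the shift $Se_k=e_{k+1}$. Define orthogonal maps and linear maximal monotone graphs by
$$V_i=P_i^+\otimes S+P_i^-\otimes S^{-1},\qquad\Gamma_i=V_i^{-1}\big(\mathcal C_i\otimes\ell^2(\mathbb Z)\big).$$
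Let $\xi=\sum_{k\ge0}\theta^ke_k$ and $z^*=z\otimes\xi$, so that $\|z^*\|\le\sqrt N$. A direct calculation gives
$$o_i:=z_i^*-V_i^{-1}(M_iz_i\otimes\xi)=P_i^-z_i\otimes e_0-\theta^{-1}P_i^+z_i\otimes e_{-1}.$$
For $i\ne j$, let $\operatorname{gra}B_i=o_i+\Gamma_i$, which contains $z_i^*$. If $ss'=0$, do the same for $j$ and put $b=0$.

If $ss'>0$, set
$$y=V_j^{-1}\Big(M_jz_j\otimes\sum_{k\ge5N}\theta^ke_k\Big),\qquad y'=V_j^{-1}\Big(M_j^{-1}w_j\otimes\sum_{0\le k<N}\theta^{-k}e_k\Big).$$
Then $y\in\Gamma_j$, $[y]\ge e^{-10}Ns/2$ and $[y']\ge Ns'$. Put $\phi(g)=[g,y]/[y]$. Let $b$ be $\sqrt{[y]/[y']}\,y'$ with the sign of its second component reversed. Then $[b]=-[y]$, and (13) gives $[g,b]=0$ for $g\in\Gamma_j$.

By the Cauchy–Schwarz inequality for the nonnegative form $[\,\cdot\,]$ on $\Gamma_j$,
$$[g-\phi(g)b]=[g]-[g,y]^2/[y]\ge0\qquad(g\in\Gamma_j).$$
Hence $\{g+(1-\phi(g))b:g\in o_j+\Gamma_j\}$ is monotone. Let $B_j$ be a maximal monotone extension. Since $\phi(z_j^*)=1$, the point $z^*$ solves (1).

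*Step 3: local points have large residual.* Call a sequence *$L$-local* if it is supported in $[-L,L]$. Put $\tilde o_j=o_j+b$, and $\tilde o_i=o_i$ for $i\ne j$. These offsets are $N$-local.

Let $N\le L\le3N$ and $t>0$, and let $v$ be $L$-local. The point of $\tilde o_i+\Gamma_i$ with $x+tu=v$ is $(L+2)$-local, because $V_i$ and $V_i^{-1}$ each enlarge supports by at most one. The functional $\phi$, when present, vanishes on $(3N+2)$-local points. So this point belongs to $\operatorname{gra}B_i$ and gives the resolvent of $B_i$ at $v$.

For finitely supported $g=\sum_kg(k)\otimes e_k$, define
$$\Phi(g)=\sum_k\theta^{-k}\{g(k),w\}=\sum_{i,k}\theta^{-k}\{(V_ig_i)(k),M_i^{-1}w_i\}.$$
The first expression vanishes if $g$ satisfies the coupling equations. The second vanishes if $g\in\prod_i\Gamma_i$. Moreover $\Phi(o)=\Delta/2$, and $b$ contributes $2\sqrt{[y][y']}$ when $ss'>0$. Thus
$$\Phi(\tilde o)\ge\Delta/2+e^{-5}N\sqrt{ss'}.$$

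Let $\hat z$ be a $3N$-local point satisfying the coupling equations. Let $g$ be the graph point with the same $x+u$. By the above, $g$ is $(3N+2)$-local and $\Phi(g-\hat z)=\Phi(\tilde o)$. On such local points, $\Phi$ has norm at most $3e^4\sqrt N$. By (4),
$$r(\hat z)\ge c'\sqrt N\big(\Delta/N+\sqrt{ss'}\big).\tag{14}$$
Scale all graphs by $N^{-1/2}$. The solution then has norm at most one, and (14) becomes the bound in (12).

*Step 4: arbitrary methods.* Identify $H$ with $E\otimes\ell^2$. Embed the instance using an orthonormal family $(e_k)_{k\in\mathbb Z}$ in $\ell^2$, and extend each $B_i$ by the zero operator on the orthogonal complement. We choose the family as the method runs, beginning with $|k|\le N$. Every later vector is chosen orthogonal to all $\ell^2$-components of the queries made so far.

The embedded part of the query in round $n$ is then $(N+2n-2)$-local. By Step 3, the answer is determined once the vectors with $|k|\le N+2n$ have been chosen. After round $N$, choose the remaining vectors orthogonal to the components of the output as well. All answers agree with the resulting fixed instance, and the embedded part of the output is $3N$-local. This proves (12). ∎

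### 4.3. The possible exponents

**Proposition 4.5.** If $\omega>0$ on $(0,1]$, then $\omega(\tau)\ge c\tau^2$ for some $c>0$ and all small $\tau$.

*Proof.* Call $x_i$ and $u_i$ *partner entries*. An entry is *active* if it is nonzero somewhere on $K_0$, and *coactive* if it is nonzero somewhere on $K_0^*$. If an active entry has a coactive partner, then $\omega(\tau)\ge c\tau$. Assume this never happens.

We first show that an index $j\notin\mathcal P$ with an active entry also has a coactive entry. Take $z\in K_0$ with $z_j\ne0$, and linear nonexpansive maps $T_i$ with $q_i=T_ip_i$. Consider the linear map $(p,q)\mapsto q-Tp$ on $\mathcal L_{\mathbb R^{2d}}$.

Now replace $T_j$ by zero. Points of the new kernel are admissible and satisfy $x_j=u_j$, so their $j$th block vanishes. The kernel therefore shrinks strictly, and the dimension of the cokernel drops. On the other hand, if $p'$ is orthogonal to the original range, then $(p',T^{\mathsf T}p')$ are the Minty coordinates of an admissible point for $\mathcal L^*$. If $j$ had no coactive entry, we would have $p_j'=0$, and $p'$ would remain orthogonal to the new range. This is a contradiction.

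Using this fact and its adjoint version, we see that each index has one of four types:

1. It lies in $\mathcal P$; both entries are active and neither is coactive.
2. It lies in $\mathcal P^*$; both entries are coactive and neither is active.
3. One entry is both active and coactive, and its partner is neither.
4. Neither entry is active or coactive.

Let $Z$ be the set of inactive entries, and let $Z_1\subset Z$ consist of those with a coactive partner. For some $C$ and all small $\tau$,
$$\|z_Z\|\le C\|z_{Z_1}\|\qquad(z\in K_\tau).\tag{15}$$
Otherwise, normalizing $z_Z$ and passing to a limit gives $z\in\mathcal L_{\mathbb R^{2d}}$ with $z_Z\ne0$, $z_{Z_1}=0$ and $[z_i]\ge0$ at indices of type 4. Its pairings vanish at types 2 and 3. Then (5) contradicts the definition of $Z$.

Suppose that all inactive entries vanish on $K_\tau$ and all noncoactive entries vanish on $K_\tau^*$. Then $\omega(\tau)=0$, since $\sigma_i\sigma_i^*\le4X_iU_iX_i^*U_i^*$. The sets $K_\tau$ and $K_\tau^*$ are nested in $\tau$. After exchanging $\mathcal L$ and $\mathcal L^*$ if necessary, we may therefore assume that every $K_\tau$ with $\tau>0$ contains a point $z$ with $z_Z\ne0$.

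We show that $z$ can be chosen with $\|z_Z\|\ge c\tau$. If $\|z_Z\|<\tau$, choose $\tilde z\in\mathcal L_{\mathbb R^{2d}}$ with
$$\tilde z_Z=\tau z_Z/\|z_Z\|,\qquad\|\tilde z-z\|\le C_1\tau,$$
where $C_1$ depends only on $\mathcal L$. At types 2 and 4, $\tilde z_i$ is a positive multiple of $z_i$. At type 3, say with $x_i$ inactive, we have $[\tilde z_i]\ge-(1+C_1)\tau\|\tilde x_i\|$, while $\bar x_i=0$ and $\bar u_i\ne0$. At type 1, $[\tilde z_i]$ is bounded and $[\bar z_i]>0$.

Hence, for a large $C_2$ independent of $\tau$, every block of $\tilde z\oplus C_2\bar z$ has $s_\tau\ge0$. Normalizing gives the required point. By (15), some entry with a coactive partner has size at least a constant times $\tau$. Thus $\omega(\tau)\ge c\tau^2$ for some $c>0$. ∎

*Proof of Theorem 1.3.* The geometric case is Theorem 4.3(b). Otherwise $\omega$ is positive, bounded and semialgebraic, so $\omega(\tau)\asymp\tau^\rho$ for a rational $\rho\ge0$. Proposition 4.5 gives $\rho\le2$, and Theorems 4.3(a) and 4.4 give $E_N\asymp N^{-\rho}$. By compactness, $\omega(\tau)\to\omega(0)$ as $\tau\downarrow0$. This limit is positive exactly when $\mathcal P\cap\mathcal P^*\ne\emptyset$. ∎

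## 5. Applications

In this section every $d_i$ equals one, and every operator is accessed through its resolvents.

### 5.1. Common solutions

For $0\in B_ix$, $i=1,\dots,m$, with $m\ge2$, we have $\sigma_i=U_i=0$. The adjoint is given by $\sum u_i'=0$, so $X_iU_i^*\asymp1$. Thus $\mathcal P=\emptyset$ and $\rho=1$.

Now consider the system underlying [8],
$$0\in B_{2i-1}x+B_{2i}x\qquad(i=1,\dots,k).$$
The two pairings in each inclusion cancel, so $\mathcal P=\emptyset$ and $\sigma_i=O(\tau)$. Taking $u_i\perp x$ shows that $\sigma_i\asymp\tau$. For $k=1$ the coupling is self-adjoint, and $\rho=1$. For $k\ge2$ the adjoint contains $x'=u'=(1,1,-1,-1,0,\dots,0)$, and $\rho=1/2$.

### 5.2. Differences and compositions

For $0\in B_1x-B_2x$, the coupling contains $x=u=(1,1)$ and its adjoint contains $x'=u'=(1,-1)$. Hence $\rho=0$, and no method weakly solves all solvable instances.

For $0\in B_1B_2\cdots B_mx$, the coupling is $u_1=0$, $u_{i+1}=x_i$. Its adjoint is $u_m'=0$, $u_i'=x_{i+1}'$. Taking all $x_i$ and $x_i'$ equal to one shows that
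$$\mathcal P=\{2,\dots,m\},\qquad\mathcal P^*=\{1,\dots,m-1\},\qquad\mathcal S^*=\{1,\dots,m\}.$$
For $m\ge2$, therefore, no method weakly solves all solvable instances. Splitting methods for compositions, such as those of [20], must use assumptions beyond monotonicity. For $m=2$ we have $\sigma_1=\sigma_2^*=0$ and $X_1U_1^*\asymp1$, so $\rho=1$. For $m\ge3$, $\rho=0$.

### 5.3. The effect of fixed point constraints

For the system $0\in B_1x$, $x\in y+B_2y$, we have $\mathcal P=\{2\}$. The adjoint equation $u_2'=-x_2'$ gives $2\notin\mathcal S^*$. So (1) is always strongly solvable when it has a solution. This fails once a fixed point constraint on $(x,y)$ is allowed.

### 5.4. Chains of strongly monotone inclusions

Put $y_0=0$ and consider
$$0\in y_l+B_ly_l+B_l'(y_l+y_{l-1})\qquad(l=1,\dots,k).\tag{16}$$

**Theorem 5.1.** The coupling of (16) has $\mathcal P=\emptyset$ and $\rho=2^{2-k}$.

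*Proof.* The blocks of stage $l$ are $(y_l,-y_l-v_l)$ and $(y_l+y_{l-1},v_l)$. On $K_\tau$, their two values of $s_\tau$ are nonnegative and have sum at most
$$-\|y_l\|^2+2\|y_{l-1}\|+2\tau\|y_l\|.$$
By induction, $\|y_l\|=O(\tau^{2^{1-l}})$, and $\sigma=O(\tau^{2^{2-l}})$ at stage $l$. In particular, $\mathcal P=\emptyset$.

To attain these orders, take orthonormal vectors $e_0,\dots,e_k$ and set
$$\eta_1=\tau/2,\qquad \eta_l=\sqrt{\eta_{l-1}/2},\qquad y_l=\eta_le_l,\qquad v_l=e_{l-1}-2\eta_le_l.$$
This point has bounded norm and all its values of $s_\tau$ are nonnegative. The first block of stage $l$ has pairing $\eta_l^2$.

The adjoint has blocks $(a_l,b_l)$ and $(a_l,b_l')$, subject to $b_l+b_l'+b_{l+1}'=-a_l$ and $b_{k+1}'=0$. At stage $k$, the same estimate gives $X^*=O(\tau)$ and $\sigma^*=O(\tau^2)$. For $k=1$ the coupling is self-adjoint, so $\omega(\tau)\asymp\tau^2$.

For $k\ge2$, take $a_{k-1}=b_{k-1}=1$, $b_k=2$, $b_k'=-2$, and all other coordinates zero. This gives $\sigma^*\asymp1$ at the first block of stage $k-1$. That block contributes a term of order $\tau^{2^{2-k}}$ to $\omega$, and no term is of larger order. ∎

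**Remark 2.** The case $k=1$ shows that the bound $\rho\le2$ is attained. For $k\ge2$, no fixed positive weights make $\sum_i\lambda_i[z_i]$ nonpositive on the coupling, because this form is affine in $v_k$ with a slope that does not vanish identically. Thus (16) lacks the skew structure used in [2, 7, 10]. Theorem 3.1 still solves it strongly, even under generalized demimetric constraints.
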